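# Exponential bias of M-estimators near the highest breakdown point in linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In linear models with fixed designs, certain M-estimators with slowly varying score functions attain the highest possible breakdown point. We show that the price is an exponentially large bias. We treat M-estimators with fixed scale and a continuous, even score function $\varphi$ that is nondecreasing on $[0,\infty)$, in models with a fixed number $p\ge2$ of parameters. A fraction $(1-\delta)/2$ of the responses are outliers, and the other errors are bounded by $\sigma$. If $\varphi(\sigma)>\varphi(0)$, and $\delta\to0$ with consecutive ratios tending to 1, then at any sequence of designs the maximum bias is infinitely often at least $\exp\{(2G/\pi-o(1))/\delta\}$, where $G$ is Catalan's constant. If $\varphi$ may be tuned to the design and to $\delta$, but not to $\sigma$, large errors are amplified by a factor of at least $(1/\delta)^{(2G/\pi-o(1))/\delta}$. Both constants are sharp for $p=2$. We also find the exact constants for equispaced straight-line regression and for replications of any finite design, where a least quantile estimator has bias only $O(\sigma/\delta)$ and $O(\sigma)$, respectively.

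*AMS subject classification:* Primary: 62F35; Secondary: 62J05, 62K05, 26A12.

*Key words and phrases:* Breakdown point, Fixed design, Linear model, M-estimator, Maximum bias, Slow variation.

*Running title:* Exponential bias of M-estimators

## 1 Introduction

Let
$$y=X\beta+\varepsilon$$
be a *linear model* whose *design* $X=(x_1,\dots,x_N)^T\in\mathbb R^{N\times p}$ has rank $p$. The design is fixed, so outliers occur only among the responses. An *M-estimator* with *score function* $\varphi$ is any minimizer $\widehat\beta(y)$ of
$$D(\beta,y)=\sum_{n=1}^N\varphi(y_n-x_n^T\beta).$$

Write $\mathcal N(X)$ for the largest number of design points in a proper subspace of $\mathbb R^p$. Müller (1995) proved that no regression equivariant estimator has a breakdown point above
$$\frac1N\left\lfloor\frac{N-\mathcal N(X)+1}2\right\rfloor. \tag{1}$$
Mizera and Müller (1999) found that M-estimators can reach (1). It suffices that $\varphi$ be even, nondecreasing on $[0,\infty)$, unbounded, subadditive up to a constant, and slowly varying. The Cauchy score $\log(1+t^2)$ is an example.

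Their theorem says that the bias is finite below the level (1). We ask how small it can be made. By equivariance we take the true parameter to be $0$, and we measure bias by $\|\beta\|=\max_n|x_n^T\beta|$. For $M$ outliers and an error bound $\sigma>0$, the *maximum bias* is
$$b(\varphi,\sigma)=\sup\bigl\{\|\widehat\beta(y)\|:\ \operatorname{card}\{n:|y_n|>\sigma\}\le M\bigr\}.$$
The supremum includes all minimizers, and we put $b=\infty$ if some admissible $y$ has none. The *amplification* is
$$K(\varphi)=\limsup_{\sigma\to\infty}\frac{b(\varphi,\sigma)}\sigma .$$
Exactly fitted data show that $b\ge\sigma$ and $K\ge1$.

A simple design already shows what happens. Fit a straight line to $k$ observations at each of $-1,0,1$, and allow $k-1$ outliers, the largest number that (1) permits. An estimator of the least median of squares type has bias at most $6\sigma$. The Cauchy estimator has the same breakdown point, but its maximum bias exceeds $2^{k/2}$ for all large $k$. Every other score function that is sensitive to errors of size $\sigma$ has maximum bias at least $2^{(1/2-o(1))k}$ for infinitely many $k$, and the exponent $1/2$ is exact.

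Maximum bias goes back to Huber (1964). For regression, it has mostly been studied when the design points may also be contaminated; see Martin, Yohai and Zamar (1989), Berrendero and Zamar (2001), and Berrendero, Mendes and Tyler (2007). Berrendero et al. (1998) considered its rate of explosion at the breakdown point. Ke and Avella Medina (2026) study finite sample versions, in particular for location and scale.

For outliers in the responses alone, Flores (2015) gave error bounds for the $L_1$ and Huber estimators. Wang, Xu and Tang (2011) showed that at Gaussian designs the fraction of outliers tolerated by $\varphi(t)=|t|^r$ tends to $1/2$ as $r\to0$. Karmalkar and Price (2019, Section 5) state an accompanying upper bound on the error. We know of no earlier lower bound of exponential order that covers all score functions.

Section 2 states the main results, first for arbitrary designs and then with the constant belonging to a given design. Section 3 examines the assumptions. Section 4 treats the logarithmic and power score functions, which attain the bounds. Section 5 evaluates the constants in examples. The proofs are in Section 6, apart from an extremal inequality for planar designs, which is proved in the Appendix.

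## 2 The main results

We use two assumptions on $\varphi$. The lower bounds need only the first.

(A) Shape: $\varphi$ is continuous, even, nondecreasing on $[0,\infty)$ and not constant, and $\varphi(0)=0$.

(B) Subadditivity: for some $L\ge0$ and all $s,t\ge0$, we have $\varphi(s+t)\le\varphi(s)+\varphi(t)+L$.

Let $K^*=K^*(X,M)$ be the infimum of $K(\varphi)$ over all $\varphi$ satisfying (A). Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, so that $2G/\pi=0.583\ldots$, and put
$$\varphi_*(t)=\log(1+|t|)\,\log\bigl(e+\log(1+|t|)\bigr).$$
We consider sequences of designs $X_k$ with $N_k$ points and $M_k$ outliers. The dimension $p$ is fixed, limits refer to $k\to\infty$, and the index $k$ is usually omitted.

**Theorem 1.** *Let $p\ge2$, let the designs be arbitrary, and suppose that $0<\delta=1-2M/N\to0$.*

*(a) If $\delta_{k+1}/\delta_k\to1$, then for every $\varphi$ satisfying (A) and every $\sigma$ with $\varphi(\sigma)>0$,*
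$$\limsup\ \delta\log b(\varphi,\sigma)\ge\frac{2G}\pi .$$

*(b) We have*
$$\liminf\ \frac{\delta}{\log(1/\delta)}\,\log K^*\ge\frac{2G}\pi .$$

*(c) Let $p=2$, $x_n=(\cos(\pi n/N),\sin(\pi n/N))^T$ and $N\delta\to\infty$. Then the expression in (b) converges to $2G/\pi$. So does the expression in (a) for $\varphi=\varphi_*$ and every $\sigma>0$.*

For a particular design, the constant can be larger, and the bound (1) can be less than $1/2$. To cover both possibilities, call $(X_k,M_k,h_k)$ a *scheme* if $h$ is an integer with $2M<h\le N$ and
$$\delta=\frac{h-2M}N\to0,\qquad \kappa=\liminf\frac M{(p+1)N}>0 .$$
The choice $h=N$ gives the $\delta$ of Theorem 1. With $h=N-\mathcal N(X)$, the number $\delta$ measures the distance from (1).

Let $a_1(\beta)\ge\dots\ge a_N(\beta)$ be the ordered values of $|x_n^T\beta|$. If $a_M(\beta)>0$, define the *spread* of $\beta$, truncated at $T$, by
$$S_T(\beta)=\frac1N\sum_{i=1}^h\min\left\{T,\left|\log\frac{a_i(\beta)}{a_M(\beta)}\right|\right\},\qquad S=S_\infty,$$
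with $\log0=-\infty$. The following conditions say, roughly, that $c$ is the largest relevant spread.

(D1) For every $c'<c$ there is $T<\infty$ with the following property. For all large $k$, some $\beta$ satisfies $a_M(\beta)>0$, $a_i(\beta)=0$ for all $i>h$, and $S_T(\beta)\ge c'$.

(D2) The quantities $N^{-1}\sum_{i\le h}\log^2\bigl(a_1(\beta)/a_i(\beta)\bigr)$ are bounded uniformly in $k$ and $\beta\ne0$.

(D3) For every $c'>c$ there is $\theta>0$ with the following property. For all large $k$, each $\beta\ne0$ either has $S(\beta)\le c'$, or has $a_i(\beta)\ge\theta a_1(\beta)$ for at least $\theta N$ indices $i>h$.

**Theorem 2.** *Suppose that a scheme satisfies (D1) with $c\in(0,\infty)$.*

*(a) If $\delta_{k+1}/\delta_k\to1$, $\varphi$ satisfies (A) and $\varphi(\sigma)>0$, then $\limsup\delta\log b(\varphi,\sigma)\ge c$.*

*(b) We have $\log K^*\ge(c-o(1))\,\delta^{-1}\log(1/\delta)$.*

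*(c) If (D2) and (D3) also hold, with the same $c$, then for every $\sigma>0$,*
$$\log b(\varphi_*,\sigma)\sim\frac c\delta,\qquad\log K^*\sim\frac c\delta\log\frac1\delta .$$

## 3 Discussion of the assumptions

The lower bounds in Theorem 1 rest on the fact that no design with two or more parameters has small spread in every direction.

**Proposition 1.** *Let $p\ge2$. Every scheme with $h=N$, and with $a_M(\beta)>0$ for all $\beta\ne0$, satisfies (D1) with $c=2G/\pi$.*

We next verify the conditions for two common kinds of designs. For a probability measure $\xi$ on $\mathbb R^p$, put
$$s_\xi(\beta)=\inf_{m\in\mathbb R}\int\bigl|\log|x^T\beta|-m\bigr|\,d\xi(x),\qquad c(\xi)=\sup_{\beta\ne0}s_\xi(\beta).$$

**Proposition 2.** *Consider a scheme satisfying (D2) and $h/N\to1$. Suppose that the design points stay in a bounded set, and that their empirical measures converge weakly to a measure $\xi$ which gives no mass to proper subspaces. Then (D3) holds with $c=c(\xi)$. Further, (D1) holds with $c=s_\xi(\beta)$ whenever $\beta\neq0$ is a limit of vectors $\beta_k$ orthogonal to at least $N-h$ design points.*

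Now fix a design $Z$ with $N_0$ points and rank $p$, and let $h_0=N_0-\mathcal N(Z)$. Write $a_i^0(\beta)$ for the ordered values at $Z$, and define
$$s(\beta)=\frac1{N_0}\min_m\sum_{i\le h_0}|\log a^0_i(\beta)-m| .$$
Let $\mathcal B$ be the set of $\beta$ with $\|\beta\|=1$ that are orthogonal to $\mathcal N(Z)$ rows of $Z$.

**Proposition 3.** *Consider a scheme in which $X_k$ consists of $k$ copies of $Z$ and $h=N-\mathcal N(X)$. Let $c=\max_{\beta\in\mathcal B}s(\beta)$.*

*(a) If $c>0$, then (D1), (D2) and (D3) hold with this $c$.*

*(b) If $c=0$, there is $r\in(0,1]$, depending only on $Z$, such that $K(|\cdot|^r)\le(2/\delta)^{1/r}$.*

Thus a replicated design escapes the exponential bound exactly when, for every $\beta\in\mathcal B$, the nonzero entries of $Z\beta$ have equal absolute values. The location model is such a design, as is any design with only $p$ support points.

The condition $\varphi(\sigma)>0$ cannot be omitted. Suppose that $\varphi$ vanishes on $[0,\sigma]$ and equals $1$ on $[2\sigma,\infty)$. Then $D(\widehat\beta,y)\le D(0,y)\le M$, which gives $a_{2M+1}(\widehat\beta)\le3\sigma$. This choice requires advance knowledge of an error bound.

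The lower bound in Theorem 1(a) does not depend on a worst-case choice of the small errors. A version for random errors is given after its proof. Estimators with a data-dependent scale, such as those of Mizera and Müller (2002), are outside the scope of our results. We also leave open the best constant in Theorem 1 for $p\ge3$.

## 4 Special cases: logarithmic and power score functions

From now on, write $\Phi(u)=\varphi(e^u)$. The breakdown theorem of Mizera and Müller does not distinguish among slowly varying score functions. Their bias differs, and it is governed by the variation exponent of $\Phi$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.** *Let $\varphi$ satisfy (A), and let $\varphi(\sigma)>0$. Suppose that $\Phi$ is continuously differentiable for large $u$ and that, as $u\to\infty$,*
$$\frac{u\Phi'(u)}{\Phi(u)}\to\nu\in[0,\infty),\qquad\frac{\Phi(u)}u\to\lambda\in[0,\infty].$$
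*For a scheme satisfying (D1),*
$$\liminf\delta\log b(\varphi,\sigma)\ge\nu c+\kappa\varphi(\sigma)/\lambda .$$
*For a scheme satisfying (D2) and (D3), and for $\varphi$ satisfying (B),*
$$\limsup\delta\log b(\varphi,\sigma)\le\nu c+(2\varphi(\sigma)+L)/\lambda .$$

Suppose that all these conditions hold with $c>0$. If $\nu>1$, then $\log b\sim\nu c/\delta$. If $\nu<1$, then $\delta\log b\to\infty$. So the best growth is close to logarithmic.

The Cauchy and slash scores have $\nu=1$ and $\lambda=2$. For them, $\log b$ has the optimal order $1/\delta$, with a constant strictly greater than $c$. The function $\varphi_*$ has $\nu=1$ and $\lambda=\infty$, and it attains $c$.

The optimal amplification is approached by power functions with small exponents.

**Theorem 4.** *Suppose that a scheme satisfies (D2) and (D3). Fix $z>c$ and let $r=\delta/z$. There is a constant $C$ such that, for all large $k$,*
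$$K(|\cdot|^r)\le(C/\delta)^{z/\delta}.$$

In contrast, the proof of Theorem 2(b) shows that under its hypothesis every slowly varying $\varphi$ has $K(\varphi)=\infty$ for large $k$.

## 5 Applications

As a benchmark, take the least quantile estimator $\widetilde\beta$ (Rousseeuw and Leroy, 1987). It minimizes the $(N-M_0)$th smallest absolute residual, where $M_0=\lfloor(N-\mathcal N(X)-1)/2\rfloor$.

**Proposition 4.** *For each design below, every scheme with $h=N-\mathcal N(X)$ satisfies (D1), (D2) and (D3) with the stated $c$. The last column bounds the maximum bias of $\widetilde\beta$.*

| Design | $h$ | $c$ | Bound for $\widetilde\beta$ |
|---|---|---|---|
| $x_n=(\cos(\pi n/N),\sin(\pi n/N))^T$ | $N-1$ | $2G/\pi$ | $8\sigma/\delta$ |
| $x_n=(1,n/N)^T$ | $N-1$ | $\log(1+\sqrt2)$ | $8\sigma/\delta$ |
| $k$ copies of $(1,t)^T$, $t=-1,0,1$ | $2k$ | $\frac13\log2$ | $6\sigma$ |

Theorem 2 applies up to the last outlier before breakdown. For the equispaced line, let $N$ run through the even integers and take $M=N/2-1$. Then $\delta=1/N$, so every $\varphi$ satisfying (A) and $\varphi(\sigma)>0$ has
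$$\limsup\, b(\varphi,\sigma)^{1/N}\ge1+\sqrt2 ,$$
with equality for $\varphi_*$. Even when $\varphi$ is chosen separately for each $N$, the smallest amplification is
$$K^*=N^{(\log(1+\sqrt2)+o(1))N}.$$
The amplification of $\widetilde\beta$ is at most $8N$.

For the three-point design with $M=k-1$, we have $\delta=2/(3k)$ and $e^{c/\delta}=2^{k/2}$. Theorems 2 and 3 then give the statements made in Section 1.

## 6 Proofs

The lower bounds use three lemmas. The first turns a bound on the bias into a linear inequality for translates of $\Phi$. As in Mizera and Müller (1999), the outliers are placed on a false regression hyperplane. We also use the errors of the remaining observations. Put $g=\lfloor M/(p+1)\rfloor$. In a scheme $N\to\infty$, so $\liminf g/N=\kappa$.

**Lemma 1.** *Let $\varphi$ satisfy (A). Let $\beta$ have $a_M>0$ and $a_i=0$ for $i>h$. Let $w_i$ be $\log(a_i/a_M)$ truncated to $[-T,T]$, and let $\eta\in(0,1]$. If $e^u\ge2e^Tb(\varphi,\sigma)/\eta$, then*
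$$\sum_{i=M+1}^h\Phi(u+w_i+\eta)\ \ge\ \sum_{i=1}^M\Phi(u+w_i-\eta)+g\varphi(\sigma). \tag{2}$$

**Proof.** Rescale $\beta$ and renumber the observations so that $a_M=1$ and $|x_i^T\beta|=a_i$. Write $t=e^u$ and $b=b(\varphi,\sigma)$. Put $y_i=tx_i^T\beta$ for $i\le M$.

Choose $g$ disjoint groups of $p+1$ indices in $\{M+1,\dots,h\}$. In each group, take a nontrivial relation $\sum d_ix_i=0$ and put $y_i=\sigma\operatorname{sign}d_i$. Set all other responses to zero. For every $\gamma$, each group satisfies
$$\sum d_i(y_i-x_i^T\gamma)=\sigma\sum|d_i|,$$
so it contains a residual of absolute value at least $\sigma$.

Any minimizer $\gamma$ has $\|\gamma\|\le b$. Hence
$$\sum_{i\le M}\varphi(ta_i-b)+g\varphi(\sigma)\le D(\gamma,y)\le D(t\beta,y)\le\sum_{i=M+1}^h\varphi(ta_i+\sigma).$$
For $i\le M$, we have $ta_i-b\ge ta_i(1-\eta/2)\ge te^{w_i-\eta}$. For $i>M$, we have $\sigma\le b\le\eta te^{w_i}$, so $ta_i+\sigma\le te^{w_i+\eta}$. □

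We shall repeatedly use that $w_i\ge0$ for $i\le M$, that $w_i\le0$ for $i>M$, and that $\sum_{i\le h}|w_i|=NS_T(\beta)$.

**Lemma 2.** *Let $\varphi$ satisfy (A), and suppose that $b(\varphi,\sigma)<\infty$ for some design and some $M\ge1$. For every $w>0$, there is $A<\infty$ such that $\Phi(u+w)\le A\Phi(u)$ for all large $u$.*

**Proof.** Choose $\beta$ and $n$ with $x_n^T\beta=\|\beta\|=1$. Let $y_n=2t$, and let the other responses be any numbers in $[-\sigma,\sigma]$. Comparing a minimizer with $t\beta$ gives $\varphi(2t-b)\le N\varphi(t+\sigma)$ for large $t$. Thus $\varphi(3s/2)\le N\varphi(s)$ for all large $s$. Now iterate. □

The next lemma replaces regular variation. Its proof is a simple form of the method of Pólya peaks (see Bingham, Goldie and Teugels, 1987, Chapter 2).

**Lemma 3.** *Let $\varphi$ satisfy (A), and suppose that*
$$r=\inf\Bigl\{z:\int_0^\infty\Phi(v)e^{-zv}\,dv<\infty\Bigr\}$$
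*is finite. If two finite families of real numbers satisfy $\sum_i\Phi(v+w_i)\ge\sum_j\Phi(v+w'_j)$ for all $v\ge v_0$, then $\sum_ie^{rw_i}\ge\sum_je^{rw_j'}$.*

**Proof.** Let $W$ exceed all $|w_i|$ and $|w_j'|$. Fix $\epsilon>0$, put $z=r-\epsilon$, and let $R(V)=\int_0^V\Phi(v)e^{-zv}dv$. Then $R(V)\to\infty$ and $R(V)=O(e^{2\epsilon V})$. Consequently, there are arbitrarily large $V$ with
$$R(V+W)\le e^{5\epsilon W}R(V-W).$$
Multiplying the assumed inequality by $e^{-zv}$ and integrating over $[v_0,V]$ gives
$$\sum_ie^{zw_i}R(V+w_i)\ge\sum_je^{zw_j'}R(V+w'_j)-O(1).$$
Divide by $R(V-W)$ and let $V\to\infty$ through the values above. We obtain $e^{5\epsilon W}\sum_ie^{zw_i}\ge\sum_je^{zw'_j}$. Finally, let $\epsilon\to0$. □

**Proof of Theorem 2(a).** We show that a smaller bias would force $\Phi$ to grow at least linearly and also less than linearly.

Suppose that
$$\limsup\delta\log b<c_0<c_1<c'<c .$$
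Here $c_0>0$, since $b\ge\sigma$. Take $T$ from (D1) for $c'$, and put $Q=T+1$. Lemma 2, applied at one fixed $k$, gives $A$ such that $\Phi(u+2Q)\le A\Phi(u)$ for large $u$. Choose $s>0$ and then $\eta\in(0,1]$ so small that
$$1<q:=\frac{c'}{c'-c_1s}<1+s,\qquad\eta A<(c_1-c_0)s .$$

For large $U$, take the first $k$ with $\delta_k\le c_0/U$. As $U\to\infty$, we have $k\to\infty$, $\delta U\to c_0$ and $U-\log b\to\infty$. Thus (2) holds for every $u\ge U$, with the vector $\beta$ supplied by (D1). Put
$$V=(1+s)U,\quad P_0=\Phi(U+Q),\quad P_1=\Phi(V-Q),\quad I(w)=\int_U^V\Phi(u+w)\,du .$$
For large $U$ and $|w|\le Q$,
$$0\le P_1-P_0\le I'(w)=\Phi(V+w)-\Phi(U+w)\le AP_1 .$$
It follows that
$$\begin{aligned}
I(w_i-\eta)&\ge I(0)+|w_i|(P_1-P_0)-\eta AP_1&&(i\le M),\\
I(w_i+\eta)&\le I(0)-|w_i|(P_1-P_0)+\eta AP_1&&(M<i\le h).
\end{aligned}$$
Also $I(0)\le(sU+QA)P_1$. Integrate (2) over $[U,V]$ and divide by $N$. For all large $U$, the result is
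$$\tfrac12\kappa\varphi(\sigma)sU+c'(P_1-P_0)\le\delta I(0)+\eta AP_1\le c_1sP_1. \tag{3}$$

Dropping the second term on the left of (3) shows that $\liminf_{v\to\infty}\Phi(v)/v>0$.

Dropping the first term instead gives $P_1\le qP_0$. Fix $q'\in(q,1+s)$. Then $\Phi(q'v)\le q\Phi(v)$ for all large $v$. By iteration, $\Phi(v)/v$ tends to zero along a geometric sequence. This is a contradiction. □

**Proof of Theorem 2(b).** Fix $c'\in(0,c)$, and take $T$ and $\beta$ from (D1). Fix a large $k$, and let $\varphi$ satisfy (A) and $K=K(\varphi)<\infty$. By Lemma 2, the number $r$ of Lemma 3 is finite. It is nonnegative by (A).

For large $v$, we have $b(\varphi,e^v)\le2Ke^v$. Hence (2) holds with $\sigma=e^v$ and $u=v+\log(4e^TK/\eta)$. Its last term is then $g\Phi(v)$. Lemma 3 yields, for every $\eta\in(0,1]$,
$$\sum_{i=M+1}^he^{r(w_i+\eta)}-\sum_{i=1}^Me^{r(w_i-\eta)}\ge g\left(\frac{\eta}{4e^TK}\right)^r. \tag{4}$$

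First replace the right side by zero and let $\eta\to0$. This gives $\sum_{i\le h}|e^{rw_i}-1|\le\delta N$. For $|w|\le T$, concavity gives
$$|e^{rw}-1|\ge1-e^{-r|w|}\ge\frac{|w|}T(1-e^{-rT}).$$
Therefore $1-e^{-rT}\le T\delta/c'$, and so $r\le(1+o(1))\delta/c'$.

Next take $\eta=1$ in (4). The left side is at most $(h-M)e^r-Me^{-r}=O(\delta N)$. Thus
$$r\log(4e^TK)\ge\log(1/\delta)-O(1).$$
For large $k$, this forces $r>0$ and $\log K\ge(c'-o(1))\delta^{-1}\log(1/\delta)$. All error terms are uniform in $\varphi$, so the assertion follows on letting $c'\uparrow c$.

A slowly varying $\varphi$ has $r=0$. This proves the last remark of Section 4. □

The upper bounds start from the subadditivity inequality in the proof of Theorem 1 of Mizera and Müller (1999). We need it in the following form.

**Lemma 4.** *Let $\varphi$ satisfy (A) and (B). Let $\gamma$ minimize $D(\cdot,y)$, where at most $M$ responses exceed $\sigma$ in absolute value. With $a_i=a_i(\gamma)$,*
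$$\delta\varphi(a_M)-\frac1N\sum_{i\le h}|\varphi(a_i)-\varphi(a_M)|+\frac1N\sum_{i>h}\varphi(a_i)\le2\varphi(\sigma)+L. \tag{5}$$

**Proof.** Let $E$ be a set of $M$ indices containing the outliers. The difference $\varphi(y_n-x_n^T\gamma)-\varphi(y_n)$ is at least $-\varphi(x_n^T\gamma)-L$ for $n\in E$. It is at least $\varphi(x_n^T\gamma)-2\varphi(\sigma)-L$ for $n\notin E$. These differences have a nonpositive sum. Hence
$$\sum_{i>M}\varphi(a_i)-\sum_{i\le M}\varphi(a_i)\le N(2\varphi(\sigma)+L),$$
which rearranges to (5). □

Write $\ell_i=\log(a_i/a_M)$. Since $(h-M)/N$ is bounded away from zero, (D2) gives a constant $C_1$ such that, for all $\beta\ne0$,
$$\ell_1\le C_1,\qquad\frac1N\sum_{i\le h}\ell_i^2\le C_1,\qquad S(\beta)\le C_1. \tag{6}$$

**Proof of Theorem 3.** The assumption on $\Phi'$ implies that, as $u\to\infty$,
$$\Phi(u+w)-\Phi(u)=(\nu+o(1))\,w\,\frac{\Phi(u)}u\quad\text{uniformly for }|w|\le u^{3/4}. \tag{7}$$

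*Lower bound.* Let $z$ be any finite number greater than $\liminf\delta\log b$; if there is none, there is nothing to prove. Then $z>0$. Fix $c'<c$ and $\eta\in(0,1]$. Along a subsequence, Lemma 1 applies with $u=z/\delta$ and the vector from (D1). By (2) and (7),
$$\frac gN\varphi(\sigma)\le\frac{\Phi(u)}u\bigl(z-\nu c'+\nu\eta+o(1)\bigr).$$
Thus $z\ge\nu(c'-\eta)+\kappa\varphi(\sigma)/\lambda$. Let $c'\uparrow c$ and $\eta\downarrow0$.

*Upper bound.* We may assume that $\lambda>0$. Then $\varphi$ is unbounded, so minimizers exist. Fix $c'>c$ and $z>\nu c'+(2\varphi(\sigma)+L)/\lambda$. Suppose that, for infinitely many $k$, some minimizer $\gamma$ has $u=\log a_M(\gamma)\ge z/\delta$.

If $\ell_i<-u^{3/4}$, then $|\Phi(u+\ell_i)-\Phi(u)|\le\Phi(u)\ell_i^2u^{-3/2}$. For the other indices $i\le h$, use (7). With (6), inequality (5) becomes
$$\frac{\Phi(u)}u\bigl(\delta u-\nu S(\gamma)-o(1)\bigr)+\frac1N\sum_{i>h}\varphi(a_i)\le2\varphi(\sigma)+L .$$
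If $S(\gamma)\le c'$, this contradicts the choice of $z$ for large $k$. Otherwise, (D3) bounds the second term below by $\theta\Phi(u+\log\theta)$. The left side is then at least $(\theta-o(1))\Phi(u)\to\infty$, again a contradiction.

Hence $\log b\le z/\delta+C_1$ for all large $k$. □

**Proof of Theorem 4.** For large $k$, we have $r\le1$, so (B) holds with $L=0$. By (6), $|e^{r\ell_i}-1|\le re^{rC_1}|\ell_i|$. For a nonzero minimizer $\gamma$, inequality (5) therefore gives
$$a_M^r\Bigl\{\delta-re^{rC_1}S(\gamma)+\frac1N\sum_{i>h}(a_i/a_M)^r\Bigr\}\le2\sigma^r .$$
Apply (D3) with $c'\in(c,z)$. In its first case, the expression in braces is at least $(1-c'/z-o(1))\delta$. In its second case, it is at least $\theta-o(1)$. In both cases, $\|\gamma\|^r\le e^{rC_1}a_M^r\le C\sigma^r/\delta$. □

**Proof of Theorem 2(c).** For $t\ge0$, write $\varphi_*(t)=f(v)$, where $v=\log(1+t)$ and $f(v)=v\log(e+v)$. We have $f'\ge1$ and $f''\le2/e$. Hence $\varphi_*'(t)=f'(v)e^{-v}$ is positive and decreasing, so (A) and (B) hold with $L=0$. Theorem 3 applies with $\nu=1$ and $\lambda=\infty$, and gives the first assertion. The second follows from part (b) and Theorem 4. □

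**Proof of Proposition 1.** By restricting $\beta$ to a plane, we may assume that $p=2$. Suppose that (D1) fails. Then, along a subsequence, there are $c'<2G/\pi$ and $T_k\to\infty$ such that
$$S_{T_k}(\beta)<c'\quad\text{for all }\beta\ne0. \tag{8}$$

The function $a_M$ is continuous, absolutely homogeneous and positive off the origin. Choose two vectors in the compact set $\{a_M\le1\}$ whose determinant has maximal absolute value, and use them as the coordinate basis. Both have $a_M=1$. By maximality,
$$a_M(\beta)\ge\max(|\beta^1|,|\beta^2|).$$

Apply (8) to the basis vectors. For $T\le T_k$, the fraction of design points with a coordinate exceeding $e^T$ in absolute value is less than $2/T$. The empirical measures are therefore tight, and a subsequence converges weakly to some $\xi$. Taking $T=8$ and using $M/N\to1/2$, we also obtain, for large $k$,
$$a_M(\beta)\le e^8(|\beta^1|+|\beta^2|).$$

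Fix a Euclidean unit vector $\beta$. Along a further subsequence, $\log a_M(\beta)$ converges to a number $m$, which is bounded independently of $\beta$. The function $\min\{T,|\log|x^T\beta|-m|\}$ is bounded and continuous in $x$, and Lipschitz in $m$. Passing to the limit in (8), and then letting $T\to\infty$, gives
$$\int\bigl|\log|x^T\beta|-m\bigr|\,d\xi\le c'.$$
Thus $\xi$ satisfies the hypothesis of Proposition 5 in the Appendix, while $c(\xi)<2G/\pi$. This contradicts that proposition. □

**Proof of Proposition 2.** Let $\beta_k\to\beta\ne0$. The empirical distributions of $\log a_i(\beta_k)$, $i\le h$, converge weakly to the law of $\log|x^T\beta|$ under $\xi$. The numbers $a_1(\beta_k)$ are bounded above and away from zero. Hence these distributions have bounded second moments, by (D2).

The sequence $\log a_M(\beta_k)$ is bounded by (6). Since $M/N\to1/2$, each of its limit points is a median of the limiting law. Uniform integrability now gives $S(\beta_k)\to s_\xi(\beta)$.

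Compactness of the unit sphere yields (D3). Condition (D1) follows because $S-S_T\le C_1/T$, by (6). □

**Proof of Proposition 3.** By the maximality of $\mathcal N(Z)$, the rows orthogonal to any $\beta\in\mathcal B$ span a space of dimension $p-1$. Hence $\mathcal B$ is finite.

We work on the sphere $\|\beta\|=1$. The function $a^0_{h_0}$ is continuous and positive there. This proves (D2) and shows that $s$ is continuous. Put $\tau=a^0_{h_0+1}$, with $\tau=0$ if $h_0=N_0$. The zero set of $\tau$ is $\mathcal B$.

(a) The function $m\mapsto N^{-1}\sum_{i\le h}|\log a_i-m|$ has minimum $s(\beta)$, attained at a median. Between that median and $\log a_M$, its slope is at most $\delta$ in absolute value. Thus $S(\beta)=s(\beta)+O(\delta)$, uniformly in $\beta$.

A maximizer of $s$ on $\mathcal B$ now gives (D1). For $c'>c$, the set $\{s\ge(c+c')/2\}$ is compact and disjoint from $\mathcal B$, so $\tau$ is bounded away from zero on it. The value $\tau$ occurs at $N/N_0$ or more indices $i>h$. This gives (D3).

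(b) Near $\beta_0\in\mathcal B$, the rows orthogonal to $\beta_0$ carry the smallest values, all at most $\tau(\beta)$. Since these rows have rank $p-1$, the vector $\beta$ lies within $O(\tau)$ of a multiple of $\beta_0$. The nonzero entries of $Z\beta_0$ have equal absolute values, because $c=0$. Therefore $\log(1/a^0_{h_0})\le C\tau$ near $\mathcal B$. By compactness, this holds on the whole sphere with a larger $C$.

For $r\le\min\{1,1/(CN_0)\}$, it follows that
$$\sum_{i>M}a_i^r-\sum_{i\le M}a_i^r\ge(h-M)(1-Cr\tau)-M+\frac N{N_0}\tau^r\ge\delta N .$$
By homogeneity and Lemma 4, $\delta\|\widehat\beta\|^r\le2\sigma^r$. □

**Proof of Proposition 4.** *The conditions.* For the first two designs, we claim that
$$a_{N-j}\ge\frac j{2N}\,a_1,\qquad1\le j<N. \tag{9}$$
On the circle, any $j+1$ design directions include one at angle at least $j\pi/(2N)$ from the line orthogonal to $\beta$. On the line, any $j+1$ design points include two at distance at least $j/N$, and we interpolate through them. This proves (9).

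Now (9) gives (D2), so Proposition 2 applies. For the circle, $s_\xi$ is constant and equals
$$\frac2\pi\int_0^{\pi/4}\log\cot t\,dt=\frac{2G}\pi .$$
A vector orthogonal to $x_N$ gives (D1).

For the line, $\xi$ corresponds to the uniform distribution on $[0,1]$. Constant functions have zero spread. For the function $t-v$, the value of $s_\xi$ is the integral of $\log|t-v|$ over the half of $[0,1]$ farthest from $v$, minus its integral over the other half. By symmetry, assume that $v\le1/2$. For $v\le0$, this difference increases with $v$. With $H(t)=t\log t$, it equals
$$\begin{cases}H(1-v)-H(v)-2H(\frac12-v),&0\le v\le\frac14,\\[2pt] H(1-v)+H(v)+\log4,&\frac14\le v\le\frac12.\end{cases}$$
The second expression is decreasing. The first has derivative $\log\{(\frac12-v)^2/(v(1-v))\}$. The maximum is therefore at $v=(2-\sqrt2)/4$, and its value is $\log(1+\sqrt2)$. This $v$ is a limit of design points, which gives (D1).

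For the three-point design, the nonzero absolute values belonging to $\beta\in\mathcal B$ are $(1,1)$ or $(1,\frac12)$. Proposition 3 gives $c=\frac13\log2$.

*The benchmark.* At least $N-M_0$ residuals of $\widetilde\beta$ have absolute value at most $\sigma$, because this is true at $\beta=0$. Hence $a_{M+M_0+1}(\widetilde\beta)\le2\sigma$. Moreover,
$$M+M_0+1\le h-(\delta N-1)/2\le h .$$
For the first two designs, apply (9) with $j\ge\delta N/2$. For the third, a linear function $f$ satisfies $f(\pm1)=2f(0)-f(\mp1)$, so $a_1\le3a_h$. □

**Proof of Theorem 1.** Suppose that $a_M(\beta)=0$ for some $\beta\ne0$. Adding $tX\beta$ to the data changes fewer than $M$ responses and shifts every minimizer by $t\beta$. Hence $b=K=\infty$ for every $\varphi$. Such $k$ can be discarded in (b). Part (a) is immediate if there are infinitely many of them, and otherwise they can be discarded there too.

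Parts (a) and (b) now follow from Proposition 1 and Theorem 2. Part (c) follows from Proposition 4 and Theorem 2(c), since the scheme with $h=N-1$ has margin $\delta-1/N\sim\delta$. □

**Remark (random errors).** Let the errors be independent and identically distributed, with a continuous distribution on $[-\sigma,\sigma]$. Suppose that $N_k$ is strictly increasing and that $\varphi(t)>0$ for $t\neq0$. Let $\tilde b$ be the larger of $\sigma$ and the bias attainable by changing $M$ components of the realized vector $\varepsilon$. Then Theorem 1(a) holds almost surely with $\tilde b$ in place of $b$.

To see this, choose $\sigma_0>0$ such that every interval of length $2(p+1)\sigma_0$ has probability at most $1/2$. In each group of Lemma 1, condition on all errors except one with maximal $|d_i|$. This shows that $|\sum d_i\varepsilon_i|\ge\sigma_0\sum|d_i|$ with probability at least $1/2$, independently across groups. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely at least $g/4$ groups have this property for all large $k$. Then (2) holds with last term $g\varphi(\sigma_0)/4$. Lemma 2 and the remaining argument are unchanged, and countably many values of $c'$ suffice.

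## Appendix: the smallest spread of a planar design

Here $|\cdot|$ also denotes the Euclidean norm.

**Proposition 5.** *Let $\xi$ be a probability measure on $\mathbb R^2$ such that $\sup_{|\beta|=1}\int|\log|x^T\beta||\,d\xi<\infty$. Then $c(\xi)\ge2G/\pi$.*

The proof uses two classical facts, both derived below in the form needed. One is the Fourier formula for the degree of a circle map (see Brezis, 2006). The other is the formula for the Hilbert–Schmidt norm of a Hankel operator (see Peller, 2003).

**Proof.** *Averaging.* Write $x=\pm|x|(\cos\frac\alpha2,\sin\frac\alpha2)^T$ with $\alpha\in[0,2\pi)$, and let $\mu$ be the law of $\alpha$. For $\beta_\omega=(-\sin\frac\omega2,\cos\frac\omega2)^T$,
$$|x^T\beta_\omega|=\tfrac12|x|\,|e^{i\alpha}-e^{i\omega}| .$$
The hypothesis, applied to the coordinate vectors, shows that $\log|x|$ is integrable. It follows that $\mu$ has no atoms and that $\log|e^{i\alpha}-e^{i\omega}|$ is integrable with respect to $\mu\otimes\mu$.

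Put $F(\alpha)=2\pi\mu([0,\alpha])$ and $W(\alpha,\omega)=\operatorname{sign}\cos(F(\alpha)-F(\omega))$. Under $\mu$, the variable $F$ is uniform on $[0,2\pi]$. Hence $W$ has mean zero in each argument, and
$$s_\xi(\beta_\omega)\ge-\int W(\alpha,\omega)\log|x^T\beta_\omega|\,d\xi(x).$$
Integrate over $\omega$ with respect to $\mu$. The term $\log(|x|/2)$ drops out. The Fourier series of $\operatorname{sign}\cos$ has uniformly bounded partial sums, so it can be integrated term by term. We obtain
$$c(\xi)\ge\frac4\pi\sum_{j\text{ odd}}\frac{(-1)^{(j-1)/2}}jJ_j, \tag{10}$$
where, for $j\ge1$,
$$J_j=-\iint\cos\bigl(j(F(\alpha)-F(\omega))\bigr)\log|e^{i\alpha}-e^{i\omega}|\,d\mu(\alpha)\,d\mu(\omega).$$

*Evaluation of $J_j$.* The function $f_j=e^{ijF}$ is continuous and periodic, and $df_j=2\pi ijf_j\,d\mu$. Denote its Fourier coefficients by $\hat f_j(n)$. Integration by parts gives
$$\int e^{-in\alpha}f_j\,d\mu=\frac nj\hat f_j(n). \tag{11}$$
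For $0\le\rho<1$,
$$-\log|1-\rho e^{it}|=\sum_{n\ne0}\frac{\rho^{|n|}e^{int}}{2|n|},\qquad \tfrac12|1-e^{it}|\le|1-\rho e^{it}|\le2 .$$
Let $\rho\uparrow1$. Dominated convergence and (11) show that
$$J_j=\frac1{2j^2}\sum_n|n|\,|\hat f_j(n)|^2<\infty .$$

The Abel means of $f_j$ converge uniformly to $f_j$. Using them for the second factor in $\int f_j\bar f_j\,d\mu=1$, we find from (11) that $\sum_nn|\hat f_j(n)|^2=j$. Therefore
$$J_j=\frac{j+2E_j}{2j^2},\qquad E_j=\sum_{n<0}|n|\,|\hat f_j(n)|^2 ,$$
and (10) becomes
$$c(\xi)\ge\frac{2G}\pi+\frac4\pi\left(E_1-\frac{E_3}{3^3}+\frac{E_5}{5^3}-\frac{E_7}{7^3}+\cdots\right). \tag{12}$$

*The alternating series is nonnegative.* Let $P_+$ and $P_-$ be the orthogonal projections of $L^2(0,2\pi)$ onto the nonnegative and the negative frequencies. For bounded $f$, define $\Gamma_fv=P_-(fv)$ on the range of $P_+$. Its squared Hilbert–Schmidt norm is
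$$\sum_{m\ge0}\sum_{n<0}|\hat f(n-m)|^2=\sum_{n<0}|n|\,|\hat f(n)|^2 .$$
We have
$$\Gamma_{f_jf_l}v=\Gamma_{f_j}P_+(f_lv)+P_-(f_j\Gamma_{f_l}v).$$
Since $|f_j|=|f_l|=1$, it follows that $\sqrt{E_{j+l}}\le\sqrt{E_j}+\sqrt{E_l}$. In particular, $E_2\le4E_1$ and $E_3\le9E_1$.

For $j=4m+3$ with $m\ge1$, the Cauchy–Schwarz inequality gives
$$\frac{E_j}{j^3}\le\frac{(\sqrt{E_{j-2}}+\sqrt{E_2})^2}{j^3}\le\frac{E_{j-2}}{(j-2)^3}+\frac{E_2}{j^3-(j-2)^3}\le\frac{E_{j-2}}{(j-2)^3}+\frac{E_1}{6(2m+1)^2}.$$
The last step uses $j^3-(j-2)^3>6(j-1)^2$. Grouping its terms in pairs, we see that the series in (12) is at least
$$E_1\left\{1-\frac13-\frac16\Bigl(\frac{\pi^2}8-1\Bigr)\right\}\ge0 .\qquad\square$$
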